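# Optimal truncation of series representations for time-changed Brownian motions with stable-like clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional Lévy process whose components are Brownian motions run by subordinators linked by a Lévy copula. We give a series representation for arbitrary copulas and subordinators, and then keep about $r$ terms and replace the rest by a Brownian motion. Suppose that the tail integrals of the subordinators are comparable to $x^{-\alpha_i}$ near zero, $0<\alpha_i<1$, and that the copula is homogeneous or grows linearly along the diagonal. Then the Wasserstein error for the uniform norm on $[0,1]$ has exact order $r^{-1/(2\max\alpha_i)}$. This removes the logarithmic factor of the Komlós–Major–Tusnády approach, and no process with $O(r)$ expected jumps achieves a better order. For $d\ge5$ the assumption on the copula cannot be omitted.

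## 1. Introduction

Series representations are a standard way to simulate Lévy processes with infinitely many jumps. They are especially convenient when the dependence between components is given by a Lévy copula. We refer to Rosiński (2001) and Cont and Tankov (2004) for the general theory.

Panov and Sirotkin (2015, Theorem 5.1) obtained such a series for a pair of Brownian motions time-changed by dependent subordinators. Their copula has a mixed derivative, and its conditional distributions are transforms of a single density. Panov (2017) treated higher dimensions, and Panov and Samarin (2018) subordinated stable processes, under similar conditions on the copula. These theorems identify the law of an infinite sum. For simulation one also needs to know how accurate finitely many terms can be.

Let the clocks have tail integrals of order $x^{-\alpha_i}$ near zero, with $0<\alpha_i<1$, and put $\alpha=\max_i\alpha_i$. After about $r$ terms, the remaining jumps have size about $h=r^{-1/(2\alpha)}$, and their sum has standard deviation of order $h\sqrt r$. Asmussen and Rosiński (2001) and Cohen and Rosiński (2007) justified replacing such remainders by Brownian motions. For normal variance-mean mixtures this was done by Tapia Costa, Kontoyiannis and Godsill (2023).

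The best pathwise bounds known to us come from the theorem of Komlós, Major and Tusnády (1975), in the multivariate form of Zaitsev (1998). For bounded small jumps with uniformly elliptic covariance, they give an error of order $h\log r$, see Dereich (2011, Theorem 6.1). Fomichov, González Cázares and Ivanovs (2021) give an implementable coupling with a slower rate. By Bártfai (1966), the logarithm is unavoidable when a non-Gaussian random walk with exponential moments is coupled with a Brownian motion.

Our main result, Theorem 5.1, shows that the error of the corrected series is nevertheless of order $h$, and that this is optimal among all processes with $O(r)$ expected jumps. It holds for the clocks just described and for a class of copulas containing all homogeneous ones, hence all the examples of Panov and Sirotkin. The copula need not be smooth, the indices may differ, and the large jumps are unrestricted. Proposition 5.2 shows that for $d\ge5$ some condition on the copula is needed. The theorem also contains the untruncated representation for every copula and all subordinators. That part is a routine combination of Rosiński's method, conditional sampling and thinning.

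The logarithm disappears because our coupling also moves the retained jumps, which have heavy tails on the scale $h$. That heavy tails can defeat Bártfai's bound goes back to Halász and Major (1977). They showed that the step law of a random walk cannot in general be recovered from partial sums observed with bounded errors.

Sections 2 and 3 introduce the copulas and the model. Section 4 proves a coupling theorem for general Lévy processes. Section 5 contains the main result and examples, and Section 6 lists what remains open.

Throughout, $|x|=\max_i|x_i|$ and $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. Products, quotients and square roots of vectors are taken coordinatewise. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Lévy copulas

Let $E=(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$. We describe Lévy copulas through measures, as in Barndorff-Nielsen and Lindner (2007).

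**Definition 2.1.** A *positive Lévy copula* is a function $F(u)=\mathfrak m\big(\prod_i(0,u_i]\big)$ on $E$, where $\mathfrak m$ is a measure on $E$ with $\mathfrak m\{u_i\le t\}=t$ for all $i$ and $t>0$. It is *homogeneous* if $F(tu)=tF(u)$ for all $u\in E$ and $t>0$.

Let $\mathcal T$ be a $d$-dimensional subordinator with drift $\rho$ and Lévy measure $\eta$. Its tail integrals are $U_i(x)=\eta\{y_i>x\}$. By Sklar's theorem for Lévy copulas (Kallsen and Tankov, 2006), there is an $F$ such that, for every nonempty $I\subset\{1,\dots,d\}$,
$$\eta\{y_i>x_i,\ i\in I\}=F(u),\qquad u_i=U_i(x_i)\ \ (i\in I),\quad u_i=\infty\ \ (i\notin I).$$
Put $y_i(u)=\inf\{x>0:U_i(x)<u_i\}$. The set $\{y_i(u)>x\}$ lies between $\{u_i<U_i(x)\}$ and $\{u_i\le U_i(x)\}$, which differ by an $\mathfrak m$-null set. Hence, off the origin, $\eta$ is the image of $\mathfrak m$ under $y(\cdot)$.

The error bounds use the following conditions.

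**(A1)** $U_i(x)\asymp x^{-\alpha_i}$ as $x\downarrow0$, with $\alpha_i\in(0,1)$. We write $\alpha=\max_i\alpha_i$.

**(A2)** $\mathfrak m$ is a finite sum of measures $\mathfrak m'$, each admitting a nonempty set $I$ such that $u_i=\infty$ for $i\notin I$, $\mathfrak m'$-a.e., and
$$\liminf_{t\to\infty}\ t^{-1}\,\mathfrak m'\{\max_{i\in I}u_i\le t\}>0 .$$

## 3. Multivariate subordinated processes

Let $W_1,\dots,W_d$ be independent standard Brownian motions, independent of $\mathcal T$, and let $\mu\in\mathbb R^d$. The model is
$$X_i(s)=\mu_i\mathcal T_i(s)+W_i(\mathcal T_i(s)),\qquad i=1,\dots,d.\tag{1}$$
Let $N_u$ be the law of $\mu y(u)+\sqrt{y(u)}\,G$, where $G$ is standard normal in $\mathbb R^d$. By Barndorff-Nielsen, Pedersen and Sato (2001, Theorem 3.3), $X$ is a Lévy process with Gaussian covariance $\operatorname{diag}\rho$ and Lévy measure $\nu=\int N_u\,\mathfrak m(du)$. Atoms of Lévy measures at the origin are always ignored.

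For $r>0$ put
$$\nu_r=\int_{\min_iu_i\le r}N_u\,\mathfrak m(du),\qquad b_r=\int_{\min_iu_i>r}\mu y(u)\,\mathfrak m(du),\qquad \Sigma_r=\int zz^\top(\nu-\nu_r)(dz).\tag{2}$$
The measure $\nu_r$ has mass at most $dr$. Both $b_r$ and $\Sigma_r$ are finite, since $y_i$ is bounded and $\mathfrak m$-integrable on $\{u_i>r\}$.

## 4. Couplings of Lévy processes

In this section $X$ is a general Lévy process in $\mathbb R^d$, and sums of processes have independent summands. For a measure $\sigma$ with finite second moment, $\mathcal C(\sigma)$ is the compensated sum of jumps with Lévy measure $\sigma$, and $\mathcal B(\sigma)$ is the centred Brownian motion with the same covariance. We write $\mathrm{Un}(a)$ for the uniform law on $\prod_i[-a_i,a_i]$.

**Theorem 4.1.** *Let $\beta_1,\dots,\beta_d\in(0,2)$, $\beta=\max_i\beta_i$ and $a(t)=(t^{-1/\beta_i})_{i\le d}$. Let finite measures $\nu_t$ increase to the Lévy measure $\nu$ of $X$. Assume that there are $t_0\ge1$, $c_0>0$ and constants $C_N$ such that, for all $t\ge t_0$ and all $N\ge1$,*
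$$\nu_t\ge c_0\,t\,\mathrm{Un}(a(t)),\qquad \int\langle z/a(t)\rangle^N(\nu_{4t}-\nu_t)(dz)\le C_N\,t.\tag{3}$$
*Let $Y^r$ be obtained from $X$ by replacing $\mathcal C(\nu-\nu_r)$ with $\mathcal B(\nu-\nu_r)$. For every $M\ge1$ there is $C$ such that, for all large $r$, there is a coupling in which $\Delta=\sup_{s\le1}|X(s)-Y^r(s)|$ satisfies*
$$\mathbb P\{\Delta>Cr^{-1/\beta}\}\le r^{-M},\qquad(\mathbb E\Delta^M)^{1/M}\le Cr^{-1/\beta}.$$
*If all $\beta_i$ are equal and (3) holds for all $t>0$, then for every $r>0$ there is a coupling with $\sup_{s\ge0}|X(s)-Y^r(s)|\le Cr^{-1/\beta}$ a.s.*

The process $Y^r$ is well defined, since summing (3) over $t=4^nr$ gives
$$\int|z|^N(\nu-\nu_r)(dz)\le C'_Nr^{1-N/\beta},\qquad N\ge2,\quad r\ge t_0.\tag{4}$$

### 4.1. The cost of a perturbation

The time set is $[0,1]$ or $[0,\infty)$. Write $X\sim_{\varepsilon,\delta}X'$ if some coupling satisfies $\mathbb P\{\sup_s|X(s)-X'(s)|>\varepsilon\}\le\delta$. By gluing couplings, the parameters add along finite chains.

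It suffices to verify this relation on every finite set of times, and it is preserved under convergence of finite-dimensional distributions. Indeed, couplings with tight marginals are tight, and being within distance $\varepsilon$ at finitely many given times is a closed condition. One takes a weak limit along the rational times and uses right continuity.

A *test function* is $f(x)=f(x(s_1),\dots,x(s_n))$ with $f\in C_b^1(\mathbb R^{dn})$. We write $\partial_{l,i}f$ for the derivative in $x_i(s_l)$, and $\|\nabla f\|=\sum_{l,i}|\partial_{l,i}f|$. A finite signed measure $\phi$ has *cost $(\varepsilon,\delta)$ at $X$* if, for all test functions,
$$\Big|\int_0^\infty dt\int\mathbb E\big[f(X+z1_{[t,\infty)})-f(X)\big]\phi(dz)\Big|\le\varepsilon\,\mathbb E\|\nabla f(X)\|+\delta\sup|f|.\tag{5}$$
Costs add over series of measures that converge in total variation. We denote by $X\oplus\phi$ the Lévy process whose characteristic exponent is that of $X$ plus $\int(e^{i\xi\cdot z}-1)\phi(dz)$, provided the resulting Lévy measure is nonnegative.

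The first lemma is an $L^\infty$ form of the duality between gradient bounds and transport; compare Kuwada (2010).

**Lemma 4.2.** *If $\phi$ has cost $(\varepsilon,\delta)$ at $X\oplus\theta\phi$ for every $\theta\in[0,1]$, then $X\sim_{\varepsilon,\delta}X\oplus\phi$.*

*Proof.* Fix $s_1,\dots,s_n$, and let $\mathcal L_\theta$ be the law of $X\oplus\theta\phi$ at these times. Comparing characteristic functions gives $\mathcal L_\theta=\mathcal L_0*\exp_*(\theta\Phi)$, where $\Phi$ is the finite signed measure
$$\Phi=\int_0^\infty dt\int\big(\delta_{(z1\{t\le s_l\})_l}-\delta_0\big)\phi(dz).$$
So the expression inside the modulus in (5), taken at $X\oplus\theta\phi$, equals $\frac d{d\theta}\int f\,d\mathcal L_\theta$.

Let $H\subset\mathbb R^{dn}$ be closed. Let $g(t,x)$ be the mollification of $1\{\operatorname{dist}(x,H)\le t\}$ in $(t,x)$ by a smooth probability kernel of radius $\gamma$. Since $g(t+|v|,x+v)\ge g(t,x)$, we have $\partial_tg\ge\|\nabla_xg\|$. Hence
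$$\frac d{d\theta}\int g(2\gamma+\varepsilon\theta,x)\,\mathcal L_\theta(dx)\ge-\delta .$$
Integrating and letting $\gamma\downarrow0$ yields $\mathcal L_0(H)\le\mathcal L_1\{\operatorname{dist}(\cdot,H)\le\varepsilon\}+\delta$. By Strassen (1965), this inequality for all closed $H$ gives a coupling whose distance exceeds $\varepsilon$ with probability at most $\delta$. ∎

Given $q\ge2$, fix a probability density $p(x)\asymp\langle x\rangle^{-q}$ on $\mathbb R$ whose Fourier transform vanishes outside $[-1,1]$. To obtain one, convolve $\langle x\rangle^{-q}$ with a nonzero, nonnegative Schwartz function having that Fourier support, and normalize. Convolution with $p$ annihilates all measures without low frequencies, as in Khinchin's example of non-unique factorization.

The next lemma is the main step. It lets a perturbation be absorbed by the following jump. Here $e_i$ is the $i$th unit vector.

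**Lemma 4.3.** *Let $P$ be the law of $b\zeta e_i$, where $b>0$ and $\zeta$ has density $p$. Suppose that the Lévy measure of $X$ dominates $\sigma*P$ for a finite measure $\sigma$. Let*
$$\phi=\int\sigma(dw)\int\chi_w(dv)\,\delta_{w+bve_i},$$
*where the signed measures $\chi_w$ on $\mathbb R$ satisfy $\chi_w*p=0$ and $\int\langle v\rangle^{3q}|\chi_w|(dv)\le L$. Then $\phi$ has cost $(CLb,0)$ at $X$, with $C$ depending only on $p$.*

*Proof.* Since $\chi_w*p=0$, the measure $\chi_w$ has total mass zero, and
$$V(x,s):=\int_{(x,\infty)}p(s-v)\chi_w(dv)=-\int_{(-\infty,x]}p(s-v)\chi_w(dv).$$
Using the first expression for $x\ge0$ and the second for $x<0$, we get
$$|V(x,s)|\le Cp(s)\int_{|v|\ge|x|}\langle v\rangle^q|\chi_w|(dv)\le CLp(s)\langle x\rangle^{-2q}\le CL\,p(x)p(s-x).$$
For $G\in C_b^1(\mathbb R^2)$, integration by parts along the lines $v+y=s$ gives
$$\begin{aligned}\Big|\iint G(v,y)\,\chi_w(dv)\,p(y)\,dy\Big|&=\Big|\iint(\partial_1G-\partial_2G)(x,s-x)\,V(x,s)\,dx\,ds\Big|\\&\le CL\iint|\partial_1G-\partial_2G|(x,y)\,p(x)p(y)\,dx\,dy.\end{aligned}\tag{6}$$

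We may assume $\sigma\ne0$. The process $X$ has an independent summand $\sum_n(w_n+b\zeta_ne_i)1_{[t_n,\infty)}$, where $t_1<t_2<\cdots$ and $(t_n,w_n,\zeta_n)$ is a Poisson process with intensity $dt\,\sigma(dw)\,p(x)dx$, $t>0$. Let $t^+$ be the first $t_n>t$. Its mark $\zeta_n$ has density $p$ and is independent of all other ingredients of $X$.

Condition on those ingredients. Let $G(x,y)$ be the value of $f$ when this mark equals $y$ and a jump $w+bxe_i$ is added at time $t$. Then
$$\partial_1G-\partial_2G=b\sum_{l:\ t\le s_l<t^+}\partial_{l,i}f .$$
By (6), the left side of (5) is at most
$$CLb\int dt\,\sigma(dw)\,p(x)dx\ \mathbb E\sum_{l:\ t\le s_l<t^+}\big|\partial_{l,i}f\big(X+(w+bxe_i)1_{[t,\infty)}\big)\big|.$$
For a Poisson process $\Pi$ with intensity $\lambda$, the Mecke formula states that $\mathbb E\sum_{z\in\Pi}H(z,\Pi)=\int\mathbb EH(z,\Pi+\delta_z)\lambda(dz)$ for $H\ge0$ (Last and Penrose, 2017). It turns the last expression into
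$$CLb\ \mathbb E\sum_n\ \sum_{l:\ t_n\le s_l<t_{n+1}}|\partial_{l,i}f(X)|.$$
The intervals $[t_n,t_{n+1})$ are disjoint, so this is at most $CLb\,\mathbb E\|\nabla f(X)\|$. ∎

### 4.2. Perturbations with two vanishing moments

Fix $\Lambda\ge4$. A *ladder* is a sequence $(a^j,\lambda_j)_{j\ge0}$ in $(0,\infty)^d\times(0,\infty)$ with
$$2\le a_i^{j+1}/a_i^j\le\Lambda,\qquad\lambda_{j+1}\ge\lambda_j/\Lambda .$$
A measure *carries* the ladder if it dominates $\lambda_j\mathrm{Un}(a^j)$ for every $j$. In this subsection constants depend only on $d$ and $\Lambda$.

Put $\varrho_j=\max_ia_i^0/a_i^j\le2^{-j}$. For an integer $J\ge0$ we work on $[0,1]$ and set
$$S=\sum_{j\le J}\frac{\varrho_j^3|a^j|}{\lambda_j}+\varrho_J^3|a^J|,\qquad\Theta=\varrho_J^3e^{-c\lambda_J}.$$
We also allow $J=\infty$. In that case we work on $[0,\infty)$, omit the last term of $S$, and put $\Theta=0$.

**Lemma 4.4.** *Let the Lévy measures of $X$ and $X\oplus\phi$ carry the ladder. Suppose that $\int z\,\phi(dz)=0$, $\int zz^\top\phi(dz)=0$ and $\int\langle z/a^0\rangle^N|\phi|(dz)\le A$, where $A\ge\lambda_0$ and $N=N(d,\Lambda)$ is specified below. Then $X\sim_{CAS,\,CA\Theta}X\oplus\phi$.*

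*Proof.* Choose an integer $q$ with $2^q\ge\Lambda^{d+1}$, and put $N=d(3q+2)+3$. Adding an atom at the origin and doubling $A$, we may assume that $\phi$ has total mass zero.

Let $k$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Then $k*p=p$, and $|k|\le\kappa p$ for some $\kappa\ge1$. Let $P_i^j$ and $K_i^j$ be the images of $p(x)dx$ and $k(x)dx$ under $x\mapsto a_i^jxe_i$. Put $P^j=P_1^j*\dots*P_d^j$ and $K^j=K_1^j*\dots*K_d^j$; we use the same symbols for their densities.

Every measure $\nu$ carrying the ladder satisfies
$$\nu\ge c\lambda_jP^j,\qquad j\ge0.\tag{7}$$
Indeed, let $n\ge0$ be the least integer with $|x/a^j|\le2^n$. At $x$, the density of $\lambda_{j+n}\mathrm{Un}(a^{j+n})$ is at least $2^{-d}\lambda_j\Lambda^{-n(d+1)}/\prod_ia_i^j$, whereas $P^j(x)\le C2^{-nq}/\prod_ia_i^j$.

*Step 1. Auxiliary jumps.* Let $\nu$ be the Lévy measure of $X$ or of $X\oplus\phi$. Put $Q_0=|\phi|$ and $Q_i=Q_{i-1}*P_i^0$. The moment bound gives $Q_d\le CAP^0$. By (7), $\nu\ge2\epsilon_dQ_d$ with $\epsilon_d=c\lambda_0/A$. For $i=d,\dots,2$ define
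$$\epsilon_{i-1}=\frac{\epsilon_i}{2\kappa},\qquad\pi_i=\epsilon_{i-1}Q_{i-1}*(\delta_0-K_i^0)\ \ge\ \epsilon_{i-1}Q_{i-1}-\tfrac12\epsilon_iQ_i .$$
Downward induction gives, for $i=d,\dots,1$,
$$\nu+\sum_{l>i}\pi_l\ \ge\ \tfrac12\nu+\epsilon_iQ_i+\tfrac12\sum_{l>i}\epsilon_lQ_l .$$
Add $\pi_d,\dots,\pi_2$ in this order. Both before and after adding $\pi_i$, the Lévy measure dominates $\frac12\epsilon_iQ_{i-1}*P_i^0$. Apply Lemma 4.3 with $\sigma=\frac12\epsilon_iQ_{i-1}$ and $\chi_w=(\delta_0-k)/\kappa$, and then Lemma 4.2. With $\tilde X=X\oplus\sum_i\pi_i$, we obtain
$$X\sim_{C|a^0|,\,0}\tilde X,\qquad X\oplus\phi\sim_{C|a^0|,\,0}\tilde X\oplus\phi .$$
Since $|a^0|\le AS$, it remains to bound the cost of $\phi$ at $\tilde X\oplus\theta\phi$. The Lévy measures of these processes dominate $\frac12\epsilon_iQ_i$ for $1\le i\le d$, and satisfy (7) with a smaller $c$. Decompose
$$\phi=\phi*(\delta_0-K^0)+\sum_{j<J}\phi*(K^j-K^{j+1})+\phi*K^J.\tag{8}$$

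*Step 2. The first term.* It equals $\sum_i\phi*K_1^0*\dots*K_{i-1}^0*(\delta_0-K_i^0)$. The measure $\phi*K_1^0*\dots*K_{i-1}^0$ has a density $h_i$ with respect to $Q_{i-1}$, and $|h_i|\le\kappa^d$. Apply Lemma 4.3 with $\sigma=\frac12\epsilon_iQ_{i-1}$ and $\chi_w=2\epsilon_i^{-1}h_i(w)(\delta_0-k)$. The cost is $(CA|a^0|/\lambda_0,0)$.

*Step 3. The middle terms.* Write $K^j-K^{j+1}=\sum_iH_i$, where
$$H_i=K_1^{j+1}*\dots*K_{i-1}^{j+1}*(K_i^j-K_i^{j+1})*K_{i+1}^j*\dots*K_d^j .$$
The Fourier supports give $H_i*P_i^{j+1}=0$. After the change of variable $x\mapsto x/a^{j+1}$, the densities of the $H_i$ lie in a fixed bounded subset of the Schwartz space. For $H$ in this subset, $H(x-z)$ differs from its second-order Taylor polynomial in $z$ by at most $C|z|^3\langle z\rangle^{N-3}\langle x\rangle^{3-N}$. The measure $\phi$ annihilates the polynomial, and $|z/a^{j+1}|\le\varrho_j|z/a^0|$. Therefore
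$$|\phi*H_i(x)|\le CA\varrho_j^3\prod_l\frac{\langle x_l/a_l^{j+1}\rangle^{-3q-2}}{a_l^{j+1}}.$$
Let $\sigma$ be $c\lambda_{j+1}$ times the convolution of the $P_l^{j+1}$, $l\ne i$. Disintegrating $\phi*H_i$ along lines parallel to $e_i$ puts it in the form required by Lemma 4.3, with $b=a_i^{j+1}$ and $L=CA\varrho_j^3/\lambda_j$. By (7), the $j$th term has cost $(CA\varrho_j^3|a^j|/\lambda_j,0)$.

*Step 4. The last term.* The same Taylor estimate shows that $\phi*K^j$ has total variation at most $CA\varrho_j^3$. This tends to zero, which settles the case $J=\infty$.

Let $J<\infty$. Then $\phi*K^J=\operatorname{div}V$, where
$$V(x)=-\int\phi(dz)\,z\int_0^1K^J(x-vz)\,dv .$$
Subtracting the first-order Taylor polynomial of $K^J$ at $x$ does not change this integral. Hence $|V|\le CA\varrho_J^3|a^J|P^J$.

By (7), the process $X'=\tilde X\oplus\theta\phi$ has a compound Poisson summand with Lévy measure $\ell P^J$, where $\ell=c\lambda_J$. Let $n$ be the number of its jumps in $[0,1]$, and split the expectation in (5) according to whether $n>3\ell$. This event has probability at most $e^{-\ell}$ and contributes at most $CA\Theta\sup|f|$. On its complement, integration by parts in $z$ and the Mecke formula give the bound
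$$\frac{CA\varrho_J^3|a^J|}{\ell}\,\mathbb E\big[n\,1\{n\le3\ell+1\}\,\|\nabla f(X')\|\big]\le CA\varrho_J^3|a^J|\big(1+\lambda_J^{-1}\big)\,\mathbb E\|\nabla f(X')\|.$$
Summing the costs in (8) and applying Lemma 4.2 completes the proof. ∎

We can now exchange jumps for a Brownian motion.

**Lemma 4.5.** *Let the Lévy measure of $X$ carry the ladder. Let $\sigma$ be a measure with $\int\langle z/a^0\rangle^N\sigma(dz)\le A$, where $A\ge\lambda_0$. Then $X+\mathcal C(\sigma)\sim_{CAS,\,CA\Theta}X+\mathcal B(\sigma)$.*

*Proof.* Let $\sigma_n^\pm$ be the images of $\sigma$ under $z\mapsto\pm2^{-n}z$, and put
$$\omega_n=4^n\Big(\frac{1+2^{-n}}2\sigma_n^++\frac{1-2^{-n}}2\sigma_n^-\Big).$$
All $\omega_n$ have the first and second moments of $\omega_0=\sigma$. Their third absolute moments tend to zero, so $\mathcal C(\omega_n)\to\mathcal B(\sigma)$ in finite-dimensional distributions.

To pass from $\omega_n$ to $\omega_{n+1}$ we extend the ladder to smaller scales. Put
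$$\upsilon_l=\tfrac12\lambda_04^l\,\mathrm{Un}(2^{-l}a^0),\qquad\vartheta_n=\tfrac14\sum_{l<n}(\tfrac34)^l\upsilon_l+(\tfrac34)^n\upsilon_n .$$
The difference $\vartheta_{n+1}-\vartheta_n=(\frac34)^{n+1}(\upsilon_{n+1}-\upsilon_n)$ has vanishing first and second moments. Also $\mathcal C(\vartheta_n)\to\mathcal C(\vartheta_\infty)$, where $\vartheta_\infty=\frac14\sum_l(\frac34)^l\upsilon_l$.

Write $X=X^0+\mathcal C(\vartheta_0)$. The Lévy measure of $X^0$ is at least half that of $X$. The two sequences
$$X^0+\mathcal C(\vartheta_n)+\mathcal C(\omega_n),\qquad X^0+\mathcal C(\vartheta_n)+\mathcal B(\sigma)$$
start at the two processes in the statement and have the same limit.

In either sequence, the Lévy measures of terms $n$ and $n+1$ carry the ladder consisting of $(2^{-l}a^0,3^l\lambda_0/8)$, $l=n,\dots,1$, followed by $(a^j,\lambda_j/8)$, $j\ge0$. For this ladder, with top index $J+n$, the quantities $S$ and $\Theta$ become
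$$S_n\le8\sum_{l=1}^n8^{l-n}6^{-l}\frac{|a^0|}{\lambda_0}+8^{1-n}S\le C6^{-n}S,\qquad\Theta_n=8^{-n}\varrho_J^3e^{-c\lambda_J/8}.$$
Consecutive terms have the same compensator, so Lemma 4.4 applies with $C4^nA$ in place of $A$. After decreasing $c$, step $n$ has parameters $\big(C(2/3)^nAS,\ C2^{-n}A\Theta\big)$. Summing over $n$ in both sequences and passing to the common limit proves the lemma. ∎

### 4.3. Proof of Theorem 4.1

Let $r$ be large. Choose $v\in r4^{\mathbb Z}$ with $r^{1-\beta/2}/4<v\le r^{1-\beta/2}$, and an integer $m$ with $m(1-\beta/2)>M$. Put
$$\lambda(t)=c_0\,t\min(1,t/v)^m,\qquad\nu_*=\sum_{t\in r4^{\mathbb Z},\ t<t_0}\lambda(t)\,\mathrm{Un}(a(t)).$$
The mass of $\nu_*$ is at most $Cv^{-m}=o(r^{-M})$.

Let $R=4^nr$ with $n\ge0$. By (3), $\nu_R+\nu_*$ carries the ladder $a^j=a(4^{-j}R)$, $\lambda_j=\lambda(4^{-j}R)$. Its parameter $\Lambda$ depends only on $m$ and the $\beta_i$. Define $J$ by $4^{-J}R=v$. For $j\le J$,
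$$\varrho_j=4^{-j/\beta},\qquad|a^j|=4^{j/\beta}R^{-1/\beta},\qquad\lambda_j=c_04^{-j}R .$$
Lemma 4.5 with $\sigma=\nu_{4R}-\nu_R$ and $A=CR$ relates $Y^R\oplus\nu_*$ to $Y^{4R}\oplus\nu_*$. Since $\beta<2$ and $(v/R)^{2/\beta}\le1/R$,
$$AS\le CR^{-1/\beta}\Big(\sum_{j\ge0}4^{j(1-2/\beta)}+R(v/R)^{2/\beta}\Big)\le CR^{-1/\beta},\qquad A\Theta\le CR^{-1/2}e^{-cv}.\tag{9}$$
By (4), $Y^R\to X$ in finite-dimensional distributions. Summing over $n$ relates $Y^r\oplus\nu_*$ to $X\oplus\nu_*$ with parameters $(Cr^{-1/\beta},Ce^{-cv})$. Removing the jumps due to $\nu_*$ changes either path on $[0,1]$ with probability $o(r^{-M})$. This proves the probability bound.

For the moment bound, let $X$ and $Y^r$ share their compound Poisson summand with Lévy measure $\nu_{t_0}|_{\{|z|>1\}}$. The remaining processes still satisfy (3). By (4), their cumulants of each order are bounded uniformly in $r$. By Doob's inequality, so are the moments of their suprema on $[0,1]$. Couple them by the probability bound with exponent $2M/\beta\ge M$. The Cauchy–Schwarz inequality gives
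$$\mathbb E\Delta^M\le Cr^{-M/\beta}+(\mathbb E\Delta^{2M})^{1/2}r^{-M/\beta}\le Cr^{-M/\beta}.$$

For the last assertion, take $\lambda(t)=c_0t$, $\nu_*=0$ and $J=\infty$. Only the geometric series in (9) remains, and $\Theta=0$. ∎

## 5. Series representation and its truncation

We return to the model (1). Let $\mathfrak m_i(t,\cdot)$ be the conditional law of $u$ under $\mathfrak m$ given $u_i=t$, so that $\int_0^\infty\mathfrak m_i(t,\cdot)\,dt$ is the restriction of $\mathfrak m$ to $\{u_i<\infty\}$. These kernels exist for every copula. Take the following independent objects:

- the arrival times $\Gamma_n$ of a Poisson process with rate $d$;
- i.i.d. indices $\iota_n$, uniform on $\{1,\dots,d\}$;
- i.i.d. variables $R_n$, uniform on $[0,1]$;
- i.i.d. standard normal vectors $G_n$, and standard Brownian motions $B,B'$, all in $\mathbb R^d$.

Given these, draw $V_n\sim\mathfrak m_{\iota_n}(\Gamma_n,\cdot)$ independently. Accept $V_n$ if $\iota_n$ is the first index at which its smallest coordinate is attained. Put $\tau_n=y(V_n)$ if $V_n$ is accepted, and $\tau_n=0$ otherwise. With $\xi_n=\mu\tau_n+\sqrt{\tau_n}\,G_n$, define for $s\in[0,1]$
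$$Z(s)=\mu\rho s+\sqrt\rho\,B(s)+\sum_{n=1}^\infty\xi_n1\{R_n\le s\},\tag{10}$$
$$Z^r(s)=\mu\rho s+\sqrt\rho\,B(s)+\sum_{n:\ \Gamma_n\le r}\xi_n1\{R_n\le s\}+b_rs+\Sigma_r^{1/2}B'(s).\tag{11}$$
The sum in (11) has $dr$ terms on average.

**Theorem 5.1.**

**(a)** *For every $d$-dimensional subordinator and every Lévy copula of it, the series (10) converges a.s. uniformly on $[0,1]$, and $Z$ has the law of $X$ as a process.*

**(b)** *Assume (A1) and (A2). For every $M\ge1$ there is $C$ such that, for all large $r$, there is a coupling in which $\Delta=\sup_{s\le1}|X(s)-Z^r(s)|$ satisfies*
$$\mathbb P\{\Delta>Cr^{-1/(2\alpha)}\}\le r^{-M},\qquad(\mathbb E\Delta^M)^{1/M}\le Cr^{-1/(2\alpha)} .$$

**(c)** *Assume (A1), and let $K>0$. There is $c>0$ such that, for all large $r$, every càdlàg process $Y$ with at most $Kr$ expected jumps on $[0,1]$ satisfies, in every coupling with $X$,*
$$\mathbb P\Big\{\sup_{s\le1}|X(s)-Y(s)|\ge cr^{-1/(2\alpha)}\Big\}\ge\tfrac12 .$$

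**(d)** *Suppose that $F$ is homogeneous, $\mu=0$, and $U_i(x)\asymp x^{-\alpha}$ on all of $(0,\infty)$ for every $i$. Extend $Z^r$ to $[0,\infty)$ as a Lévy process. There is $C$ such that, for every $r>0$, some coupling satisfies*
$$\sup_{s\ge0}|X(s)-Z^r(s)|\le Cr^{-1/(2\alpha)}\quad\text{a.s.}$$

Thus, under (A1) and (A2), the Wasserstein distance of any finite order between $X$ and $Z^r$, for the uniform norm on $[0,1]$, is $\asymp r^{-1/(2\alpha)}$.

**Examples.**

1. Every homogeneous copula satisfies (A2). Split $\mathfrak m$ according to the set $I$ of finite coordinates. Each nonzero part $\mathfrak m'$ is homogeneous, so $\mathfrak m'\{\max_{i\in I}u_i\le t\}$ is a positive multiple of $t$. This includes independence, complete dependence, Clayton copulas and their mixtures.

2. Every copula with $\liminf_{t\to\infty}F(t,\dots,t)/t>0$ satisfies (A2), with a single summand. An example is a mixture of an arbitrary copula with a Clayton copula of positive weight.

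3. For the Clayton copula $(\sum_iu_i^{-\theta})^{-1/\theta}$, the kernel $\mathfrak m_i(t,\cdot)$ has distribution function $(1+\sum_{l\ne i}(t/u_l)^\theta)^{-1-1/\theta}$. It is sampled by $u_l=t(\gamma/E_l)^{1/\theta}$, where $\gamma$ is gamma with shape $1+1/\theta$ and the $E_l$ are standard exponential, all independent.

4. Stable and tempered stable clocks satisfy (A1). Inverse Gaussian clocks have $\alpha=1/2$. So for normal inverse Gaussian components and any of the copulas above, the error is of exact order $1/r$.

*Proof of Theorem 5.1.* **(a)** The sets on which $i$ is the first index of the smallest coordinate partition $E$, and $u_i<\infty$ on the $i$th set. By the marking theorem, the accepted pairs $(R_n,V_n)$ form a Poisson process with intensity $ds\,\mathfrak m(du)$. For these pairs, $\Gamma_n$ is the smallest coordinate of $V_n$. By Section 2,
$$\mathcal T'(s)=\rho s+\sum_n\tau_n1\{R_n\le s\}$$
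is a copy of $\mathcal T$ on $[0,1]$. In particular $\sum_n|\tau_n|<\infty$ a.s., so the terms $\mu\tau_n$ are absolutely summable.

Condition on $(\tau_n,R_n)_n$. Lévy's inequality for symmetric summands, followed by Kolmogorov's inequality in the order of the times $R_l$, gives
$$\mathbb P\Big\{\sup_{n'>n}\ \sup_{s\le1}\Big|\sum_{n<l\le n'}\sqrt{\tau_l}\,G_l1\{R_l\le s\}\Big|>\varepsilon\Big\}\le\frac{2d}{\varepsilon^2}\sum_{l>n}|\tau_l|\longrightarrow0 .$$
This proves a.s. uniform convergence. Conditionally, the components of $Z$ are independent Gaussian processes with means $\mu_i\mathcal T_i'(s)$ and covariances $\mathcal T_i'(s\wedge s')$. This is the conditional law of (1) given its clock.

**(b)** The terms of (10) with $\Gamma_n>r$ form an independent Lévy process without Gaussian part, with Lévy measure $\nu-\nu_r$ and mean $b_rs$. So $Z^r$ is the process $Y^r$ associated with the measures (2).

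The decomposition of $\mathfrak m$ in (A2) splits $X$ and $Z^r$ into a common continuous part and finitely many independent summands. It suffices to couple each pair of summands. Fix $\mathfrak m'$ and $I$, work in $\mathbb R^I$, and put $\beta_i=2\alpha_i$. We check (3) for the measures (2) built from $\mathfrak m'$. By (A1), $y_i(u)\asymp a_i(u_i)^2$ for large $u_i$.

For some $\kappa>0$ and all large $t$, we have $\mathfrak m'\{\max_{i\in I}u_i\le t\}\ge\kappa t$. The margins of $\mathfrak m'$ are dominated by Lebesgue measure. Hence the cube $(\kappa t/(2d),t]^I$ has mass at least $\kappa t/2$. On this cube, $y_i(u)\asymp a_i(t)^2$ and $|\mu_iy_i(u)|\le Ca_i(t)$, so $N_u\ge c\,\mathrm{Un}(a(t))$. This gives the first condition in (3).

The set $\{t<\min_iu_i\le4t\}$ has mass at most $4dt$, and on it $y_i(u)\le Ca_i(t)^2$ for all $i$. Gaussian moments give the second condition. Theorem 4.1 now applies, with rate $r^{-1/(2\max_{i\in I}\alpha_i)}\le r^{-1/(2\alpha)}$.

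**(c)** Choose $i$ with $\alpha_i=\alpha$. A jump of $\mathcal T_i$ larger than $h^2$ produces a jump of $X_i$ of modulus larger than $2h$ with probability at least $\mathbb P\{|G_{1,1}|>2\}$. For small $h$, the number of jumps of $X_i$ of modulus larger than $2h$ is therefore Poisson with mean at least $c_1h^{-2\alpha}$.

Define $h$ by $c_1h^{-2\alpha}=8Kr$. For large $r$, this number exceeds $4Kr$ with probability at least $3/4$. By Markov's inequality, $Y$ has at most $4Kr$ jumps with probability at least $3/4$. On both events, $X$ jumps by more than $2h$ at a continuity point of $Y$, which forces $\sup|X-Y|\ge h$.

**(d)** Under these assumptions, with the decomposition of Example 1, the verification of (3) in part (b) holds for all $t>0$. Apply the last assertion of Theorem 4.1. ∎

The next result shows that (A1) alone does not imply part (b).

**Proposition 5.2.** *Let $d\ge5$, $\mu=\rho=0$ and $U_i(x)=x^{-\alpha}$ for all $i$, where $0<\alpha<1$. There are a Lévy copula and a sequence $r_n\to\infty$ such that, for any couplings,*
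$$\mathbb P\Big\{\sup_{s\le1}|X(s)-Z^{r_n}(s)|>(\log r_n)^{\alpha/27}\,r_n^{-1/(2\alpha)}\Big\}\to1 .$$

*Proof.* Put $\beta=2\alpha$, $r_n=\exp(n^6)$ and $O=\bigcup_{n\ge2}(n^{-\beta}r_n,r_n]$. Define $\mathfrak m$ by placing Lebesgue measure on $(0,\infty)\setminus O$ along the diagonal, and Lebesgue measure on $O$ along each of the $d$ lines with one finite coordinate.

Rescale both processes by $x(s)\mapsto r_n^{1/\beta}x(s/r_n)$, obtaining $\tilde X$ and $\tilde Z$ on $[0,r_n]$. Let $\nu'$ and $\nu''$ be the Lévy measures of the rescaled retained and discarded jumps. Each margin of $\nu''$ equals $\int_1^\infty\mathcal N(0,u^{-2/\beta})\,du$ off the origin. It does not depend on $n$ and has finite moments of all orders at least two.

Put $h=n^{\beta/9}=(\log r_n)^{\alpha/27}$, $\lambda=1/(nh)$ and $T=n^5$. For $m=1,3$ let
$$D_m=\{z:\ |z|\le mnh,\ \text{and }|z_i|>mh\text{ for at most one }i\},$$
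$$H_m(x)=e^{\lambda x_1(T)}\,1\{\text{all jumps of }x\text{ on }[0,T]\text{ lie in }D_m\}.$$
By symmetry, $\mathbb EH_1(\tilde X)=e^{T\Psi}$ and $\mathbb EH_3(\tilde Z)=e^{T\Psi'}$, where
$$\Psi=\int\big(1_{D_1}\cosh\lambda z_1-1\big)\,d(\nu'+\nu''),\qquad\Psi'=\int\big(1_{D_3}\cosh\lambda z_1-1\big)\,d\nu'+\frac{\lambda^2}2\int z_1^2\,d\nu''.$$
Consequently
$$\Psi-\Psi'\ge\frac{\lambda^4}{24}\int_{|z|\le h}z_1^4\,d\nu''-\int_{|z|>h}(1+z_1^2)\,d\nu''-\cosh(3)\,\nu'(D_3\setminus D_1).$$
For large $n$ the first term is at least $c\lambda^4$. The second is $O(h^{-N})$ for every $N$. For the third, sort the retained jumps by $u=\min_iu_i/r_n$.

- If $n^{-\beta}<u\le1$, the jump lies on an axis and has standard deviation at most $n$. These jumps contribute at most $Ce^{-h^2/2}$.
- If $r_{n-1}/r_n<u\le n^{-\beta}$, its coordinates are independent, with standard deviations at least $n$. These jumps contribute at most $Cn^{-\beta}(h/n)^{d-1}\le C\lambda^4/h$.
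- The remaining jumps have total rate at most $d\,r_{n-1}/r_n$.

Thus $\Psi-\Psi'\ge c\lambda^4$ for large $n$, and $T(\Psi-\Psi')\ge cn^{1-4\beta/9}\to\infty$.

The same formulas with $2\lambda$ in the exponent bound the second moments of $H_1(\tilde X)$ and $H_3(\tilde Z)$ by $e^{CT}$. Their means are at least $e^{-CT}$. Average each functional over the increment processes on $\lfloor r_n/T\rfloor$ consecutive intervals of length $T$. Since $Te^{CT}/r_n\to0$, Chebyshev's inequality shows that both averages are within a factor $2$ of their means with probability tending to one.

On the event $\sup|\tilde X-\tilde Z|\le h$, however, $H_1(\tilde X)\le e^2H_3(\tilde Z)$ on every interval. This is incompatible with the behaviour of the averages, so the probability of this event tends to zero. ∎

**Remark 5.3.** The coupling in part (d) must move the retained jumps. Otherwise the discarded part would stay at bounded distance from a Brownian motion for all time. Both have exponential moments, so letting time tend to infinity would make their cumulant generating functions equal, which they are not.

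**Remark 5.4.** Panov and Sirotkin order their series by $u_1$, whereas (10) is ordered by $\min_iu_i$. The latter makes every discarded clock jump small in all coordinates, as (3) requires. For the bivariate Clayton copula, the region $\{u_1>r,\ u_2\le v\}$ with $v=r^{\theta/(1+\theta)}$ has mass $v-F(r,v)\to1/\theta$. Ordering by $u_1$ therefore discards much larger jumps of the second clock.

## 6. Further research

The process (11) is simulated directly from the kernels $\mathfrak m_i$ and the quantities (2). Our couplings certify its accuracy but come from Strassen's theorem. We give no algorithm for sampling them, which multilevel Monte Carlo would require.

We also do not know whether (A2) can be omitted for $d=2,3,4$. Clocks of index zero, such as gamma subordinators, are covered only by part (a) of Theorem 5.1.

## References

Asmussen, S. and Rosiński, J. (2001). Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* 38.

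Barndorff-Nielsen, O. E. and Lindner, A. (2007). Lévy copulas: dynamics and transforms of Upsilon type. *Scand. J. Statist.* 34.

Barndorff-Nielsen, O. E., Pedersen, J. and Sato, K. (2001). Multivariate subordination, self-decomposability and stability. *Adv. Appl. Probab.* 33.

Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* 1.

Cohen, S. and Rosiński, J. (2007). Gaussian approximation of multivariate Lévy processes with applications to simulation of tempered stable processes. *Bernoulli* 13.

Cont, R. and Tankov, P. (2004). *Financial Modelling with Jump Processes.* Chapman & Hall/CRC.

Dereich, S. (2011). Multilevel Monte Carlo algorithms for Lévy-driven SDEs with Gaussian correction. *Ann. Appl. Probab.* 21, 283–311.

Fomichov, V., González Cázares, J. and Ivanovs, J. (2021). Implementable coupling of Lévy process and Brownian motion. arXiv:2103.11475.

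Halász, G. and Major, P. (1977). Reconstructing the distribution from partial sums of samples. *Ann. Probab.* 5, 987–998.

Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* 97.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.

Kuwada, K. (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Panov, V. (2017). Series representations for multivariate time-changed Lévy models. *Methodol. Comput. Appl. Probab.* 19.

Panov, V. and Samarin, E. (2018). Multivariate asset-pricing model based on subordinated stable processes. arXiv:1802.02876.

Panov, V. and Sirotkin, I. (2015). Series representations for bivariate time-changed Lévy models. arXiv:1503.02214.

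Rosiński, J. (2001). Series representations of Lévy processes from the perspective of point processes. In *Lévy Processes: Theory and Applications.* Birkhäuser.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Tapia Costa, M., Kontoyiannis, I. and Godsill, S. (2023). Generalised shot noise representations of stochastic systems driven by non-Gaussian Lévy processes. arXiv:2305.05931.

Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Statist.* 2.
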